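\documentclass[10pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eu}{\mathrm{e}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\ex}{\mathrm{ex}}
\newcommand{\qs}{\mathrm{qs}}
\newcommand{\zm}{\zeta_{\mathrm{m}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}
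\DeclareMathOperator{\RE}{Re}
\allowdisplaybreaks

\begin{document}
\title{Exact planar reduction and global dynamics of semilinear single-track vehicle models with distributed tire friction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper considers single-track vehicle models in which ordinary differential equations (ODEs) for the chassis are coupled with semilinear partial differential equations (PDEs) for the tires. The tires have no internal damping, and their carcass is either rigid, or flexible with a log-concave contact pressure. When the tire memory is short compared with the radius of gyration, it is shown that above an explicit speed every motion, of any amplitude, is exponentially shadowed by a solution of a planar ODE. For constant steering, the vector field of this exact model differs from the classical quasi-static one by an explicit relative error that is uniform over the plane. The reduction extends to Lipschitz dynamic controllers under a gain condition, and the speed threshold is optimal up to a factor close to $\sqrt2$ for short contact patches. For Dahl friction and constant steering, under a second explicit condition, every motion either converges to a steady turn or spins, and the quasi-static model gives the correct stability verdict at every nondegenerate equilibrium. For a passenger car from the literature, the two results hold from $6.5$ and $7.8\ \mathrm{m\,s^{-1}}$ upwards, respectively.
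\end{abstract}

\noindent\textit{Keywords:} Vehicle dynamics; distributed friction models; hyperbolic ODE-PDE systems; model reduction; inertial manifolds; Bendixson--Dulac criterion

\section{Introduction}

Much of vehicle dynamics is carried out in the plane of sideslip angle and yaw rate. Tire forces are taken to be static functions of slip, steady turns are read from the handling diagram, and safe operating regions are drawn on the phase portrait (Pacejka 2012; Guiggiani 2023; Della Rossa, Mastinu, and Piccardi 2012). This practice is global in nature, since its main use is to predict what follows a large disturbance that saturates the tires.

A rolling tire, however, remembers its past slip. At low speed, this memory produces oscillations that the planar model cannot predict (Tak\'acs and St\'ep\'an 2013; Romano et al.\ 2024). Models that combine tire memory with friction saturation were formulated as semilinear ODE-PDE systems by Romano et al.\ (2026a), and locally stabilized by infinite-dimensional feedback in Romano et al.\ (2026b). Their link with the classical theory was established by Romano et al.\ (2026c), the work closest to the present one. There, a singular perturbation argument shows that an equilibrium with a Hurwitz quasi-static Jacobian remains locally exponentially stable, in open loop or under linear state feedback, if the ratio $\tau_z$ of contact length to speed is small enough.

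That result concerns a neighborhood of one stable equilibrium. Its bound on $\tau_z$ depends on the equilibrium and, through the chassis matrices, on the speed itself. It therefore leaves open at which speeds a given vehicle behaves as a planar system, whether tire memory can sustain oscillations of large amplitude, and how accurate the classical phase portrait is. The present paper answers these questions for tires without internal damping, with rigid or flexible carcass, under Assumptions~\ref{ass:friction} and~\ref{ass:pressure} on friction and contact pressure. Its contributions are the following.

\begin{enumerate}
\item Under one explicit inequality, the ODE-PDE system has a globally attracting invariant manifold, on which it is an ODE in the lumped states alone (Theorem~\ref{thm:reduction}). Time-varying steering and nonlinear dynamic controllers with Lipschitz data are allowed. In open loop, the inequality is a lower bound $v_\star$ on the speed, which is independent of the steering input and of the amplitude of the motion. In the autonomous case, the quasi-static vector field approximates the exact one with a uniform \emph{relative} error, so that Lyapunov functions with a sufficient angular margin carry over.
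\item For a symmetric vehicle with Dahl tires, the reduction fails at a speed that is below $v_\star$ only by a factor close to $\sqrt2$ when the contact patch is short (Proposition~\ref{prop:sharp}).
\item For Dahl friction and constant steering, under a somewhat stronger explicit condition, all motions are classified (Theorem~\ref{thm:global}). Each one converges to a steady turn or spins. Moreover, a nondegenerate steady turn is stable if and only if it is stable in the quasi-static model.
\end{enumerate}

The manifold is built from the special solutions that Ryabov introduced for equations with small delay (see Driver 1968; Chicone 2003; and Ryabov 1995 for infinite memory), and the contraction argument of Lemma~\ref{lem:slow} belongs to that theory. Later developments include Anikushin (2020) and Buza and Haller (2025), and Poincar\'e--Bendixson theory was extended to classes of delay equations by Smith (1992). The global versions of such reductions require a global Lipschitz or sector bound, which the tire equation lacks, because it contains the product of an unbounded slip and the deflection. The main new ingredient is a representation of force increments by a kernel that is bounded uniformly over all slip histories, and is nonnegative for Dahl friction even with a flexible carcass (Proposition~\ref{prop:increment}). The second is the construction of a Dulac function from this kernel (Lemmas~\ref{lem:phase} and~\ref{lem:area}).

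Section~\ref{sec:model} describes the model and analyzes the tire. Section~\ref{sec:reduction} proves the reduction, and Section~\ref{sec:global} determines the global dynamics. The conditions are evaluated for a passenger car in Section~\ref{sec:example}, and conclusions are drawn in Section~\ref{sec:conclusions}.

\subsection*{Notation}
Euclidean norms and the induced matrix norms are written $\norm{\cdot}$, and $\Lip(\cdot)$ is a Lipschitz constant with respect to the state or slip variable. For two solutions, with and without a tilde, $\Delta$ denotes their difference, as in $\Delta f=f-\tilde f$. Convolution is denoted by $*$, and $p^{*n}$ is the $n$-fold convolution, with $p^{*0}$ the Dirac mass. For a nonnegative function $\kappa$ on $[0,\infty)$ and $\nu\ge0$, $\widehat\kappa(\nu)\triangleq\int_0^\infty \eu^{\nu s}\kappa(s)\dd s$.

\section{Model description and preliminaries}\label{sec:model}
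Section~\ref{sec:description} states the equations, and Section~\ref{sec:prelim} derives the properties of the tire on which the paper rests.

\subsection{Model description}\label{sec:description}
\subsubsection{Chassis and tire equations}
At constant speed $v_x>0$, the sideslip angle $\beta$ and the yaw rate $r$ obey
\begin{equation}\label{eq:chassis}
\dot\beta=-\frac{F_1+F_2}{mv_x}-r,\qquad \dot r=-\frac{l_1F_1-l_2F_2}{I_z}.
\end{equation}
Here $m$ is the mass, $I_z$ the yaw inertia, $l_1,l_2$ the distances of the axles from the center of gravity, and $F_1,F_2$ the axle forces. With steering angles $\delta_1,\delta_2$, the slip angles are $\alpha_1=\beta+l_1r/v_x-\delta_1$ and $\alpha_2=\beta-l_2r/v_x-\delta_2$.

The traveled distance $x=v_xt$ is used as the independent variable, and the axle index is dropped when only one axle is involved. On a contact patch $0\le\eta\le L$, the bristle deflection $\zeta(\eta,x)$ satisfies
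\begin{subequations}\label{eq:tire}
\begin{gather}
\partial_x\zeta+\partial_\eta\zeta=-a(\alpha)\zeta+b,\qquad \zeta(0,x)=0,\label{eq:tireA}\\
b=\phi\alpha+\psi\Bigl[a(\alpha)f+p(L)\zeta(L,x)-\int_0^Lp'\zeta\dd\eta\Bigr],\label{eq:tireB}\\
f=\int_0^Lp\zeta\dd\eta,\qquad F=2F_z\sigma f.
\end{gather}
\end{subequations}
The normalized pressure $p\in C^1([0,L])$ is nonnegative with unit integral, $F_z>0$ is the vertical load, and $\sigma>0$ is the micro-stiffness. The carcass parameters are $\psi\in[0,1)$ and $\phi=1-\psi$, with $\psi=0$ for a rigid carcass. Finally, $a(\alpha)=\sigma\sqrt{\alpha^2+\varepsilon}/\bar\mu(\alpha)$, where $\bar\mu$ is the friction coefficient and $\varepsilon\ge0$. Under the change of variables $\eta=L\xi$, $\zeta=Lz/2$, these are the two parametrizations of Romano et al.\ (2026c) with zero micro-damping and viscous coefficients.

\subsubsection{State-space representation}
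Let $\varrho\triangleq\sqrt{I_z/m}$ be the radius of gyration and $Y\triangleq[\beta\ \ \varrho r/v_x]^\T$. Then \eqref{eq:chassis} becomes
\begin{gather}
Y'=NY-\frac{1}{mv_x^2}\sum_{i=1}^2e_iF_i,\qquad \alpha_i=e_i^\T Y-\delta_i,\label{eq:open}\\
N=\begin{bmatrix}0&-1/\varrho\\0&0\end{bmatrix},\qquad e_1=\begin{bmatrix}1\\ l_1/\varrho\end{bmatrix},\qquad e_2=\begin{bmatrix}1\\-l_2/\varrho\end{bmatrix}.\nonumber
\end{gather}
To include feedback, observers, and actuator dynamics, the tires are also coupled with the more general system
\begin{equation}\label{eq:general}
Y'=g(x,Y)+\sum_{i=1}^2B_iF_i,\qquad \alpha_i=h_i(x,Y),\qquad Y\in\R^n.
\end{equation}
Throughout, $B_i\in\R^n$ are constant, $g$ and $h_i$ are continuous on $\R\times\R^n$ and globally Lipschitz in $Y$ uniformly in $x$, and $g(\cdot,0)$ and $h_i(\cdot,0)$ are bounded. Inputs given for $x\ge0$ are extended to $x<0$ by their initial values. A constant $\lambda\ge0$ is fixed such that
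\begin{equation}\label{eq:onesided}
(Y-\tilde Y)^\T\bigl(g(x,Y)-g(x,\tilde Y)\bigr)\ge-\lambda\norm{Y-\tilde Y}^2 .
\end{equation}
System \eqref{eq:open} with bounded continuous steering has this form, with $\lambda=1/(2\varrho)$.

A \emph{motion} is a mild solution of \eqref{eq:tire}, \eqref{eq:general} with initial condition $(Y_0,\zeta_0)\in\R^n\times L^2(0,L_1)\times L^2(0,L_2)$. The linear part generates a $C_0$-semigroup and the remaining terms are locally Lipschitz. Hence motions exist, are unique, depend continuously on the data, and continue for as long as they stay bounded (Romano et al.\ 2026a; Pazy 1983, Section 6.1). As limits of classical solutions of the inhomogeneous linear problem, they satisfy \eqref{eq:tireA} along characteristics, with $b\in L^2_{\mathrm{loc}}$. Integrating \eqref{eq:tireA} against $p$ shows that the bracket in \eqref{eq:tireB} equals $b-f'$, so that
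\begin{equation}\label{eq:carcass}
\phi b=\phi\alpha-\psi f'.
\end{equation}

\subsection{Assumptions and preliminaries}\label{sec:prelim}
\subsubsection{Structural assumptions}
Extend $p$ by zero beyond $L$, and let $P(s)\triangleq\int_s^\infty p$. The following assumptions are imposed on both axles in the rest of the paper.

\begin{assumption}[Friction]\label{ass:friction}
The function $a$ is globally Lipschitz, and there is $\zm>0$ such that $|\alpha|\le\zm a(\alpha)$ for all $\alpha\in\R$.
\end{assumption}

\begin{assumption}[Pressure]\label{ass:pressure}
Either $\psi=0$, or $P(s+u)\le P(s)P(u)$ for all $s,u\ge0$.
\end{assumption}

Assumption~\ref{ass:friction} holds when $\bar\mu$, $1/\bar\mu$, and $(1+|\alpha|)\bar\mu'(\alpha)$ are bounded, which includes the usual Stribeck curve. The case $\varepsilon=0$, $\bar\mu\equiv\mu$ is referred to as \emph{Dahl friction}; then $a(\alpha)=|\alpha|/\zm$ with $\zm=\mu/\sigma$. The inequality in Assumption~\ref{ass:pressure} is the ``new better than used'' property of reliability theory, and it holds for every log-concave $p$ (Barlow and Proschan 1975). It thus covers the constant, exponential, and parabolic pressure distributions.

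Each axle is characterized by
\begin{equation}\label{eq:G}
k\triangleq2F_z\sigma\phi,\qquad c\triangleq1+\zm\Lip(a),\qquad G\triangleq\sum_{n\ge0}\psi^n\,p^{*n}*P .
\end{equation}
The number $k$ is the lateral stiffness of the axle at standstill, $c=2$ for Dahl friction, and $kG$ is the impulse response of the tire when $a\equiv0$. Since $\widehat p(\nu)=1+\nu\widehat P(\nu)$,
\begin{equation}\label{eq:Ghat}
\widehat G(\nu)=\frac{\widehat P(\nu)}{1-\psi\widehat p(\nu)},\qquad \frac1{1-\psi\widehat p(\nu)}=\frac{1+\psi\nu\widehat G(\nu)}{\phi},
\end{equation}
whenever $\psi\widehat p(\nu)<1$, and $\widehat G(\nu)=\infty$ otherwise. In particular, finiteness of $\widehat G(\nu)$ is an open condition that holds for small $\nu$.

\subsubsection{The slip-to-force operator}
A \emph{history} is a continuous function $\alpha:\R\to\R$. Writing $a(y)$ for $a(\alpha(y))$, define for $y\le x$
\[
E(x,y)\triangleq\exp\Bigl(-\int_y^xa\Bigr),\qquad S(x,y)\triangleq P(x-y)E(x,y).
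\]
A kernel such as $S$ acts by $(\cS w)(x)=\int_{-\infty}^xS(x,y)w(y)\dd y$. Let $\cP$ have kernel $p(x-y)E(x,y)$, and, with $a$ acting by multiplication, set
\[
\cA\triangleq\cP+\cS a,\qquad \cD\triangleq\cP+a\cS .
\]
These operators have the nonnegative kernels $\partial_yS$ and $-\partial_xS$, which vanish for $x-y>L$. Therefore
\begin{equation}\label{eq:identities}
\cA1=1,\qquad \cS(w')=w-\cA w,\qquad (\cS w)'=w-\cD w,\qquad \cS\cD=\cA\cS,
\end{equation}
where the last identity follows by applying $\cS$ to the third and using the second. Let $Q$ be the kernel of
\[
\cQ\triangleq\sum_{n\ge0}\psi^n\cA^n\cS=\sum_{n\ge0}\psi^n\cS\cD^n .
\]

\begin{lemma}\label{lem:Q}
For every history, $0\le Q(x,y)\le G(x-y)$. If $\psi>0$, then also $Q(x+s,y)\le G(s)Q(x,y)$ for $y\le x$ and $s\ge0$.
\end{lemma}
\begin{proof}
For $\psi=0$, $Q=S\le P=G$. Let $\psi>0$, and consider the Markov chain $y=u_0<u_1<\cdots$ with $\Pr(u_{n+1}>x\mid u_n)=S(x,u_n)$. Its transition density is the kernel of $\cD$, so the kernel of $\cS\cD^n$ is $\Pr(u_n\le x<u_{n+1})$. Thus $Q(x,y)=\mathbb E\,\psi^{n(x)}$, where $n(x)$ counts the points of the chain in $(y,x]$.

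Condition on the chain up to $x$, and let $u$ be its last point. The distance from $x$ to the next point exceeds $s$ with probability $S(x+s,u)/S(x,u)$, which is at most $P(s)$ by Assumption~\ref{ass:pressure}. Every later step also exceeds $s$ with conditional probability at most $P(s)$. By inverting distribution functions, these distances can be coupled with independent ones of density $p$ that are at least as long. Hence the conditional mean of $\psi^{n(x+s)-n(x)}$ is at most $\sum_n\psi^n(p^{*n}*P)(s)=G(s)$. This is the second assertion, and the first is the case $x=y$.
\end{proof}

\begin{lemma}\label{lem:history}
(i) For every history, the formulas
\begin{equation}\label{eq:canonical}
b=\phi\sum_{n\ge0}\psi^n\cD^n\alpha,\qquad \zeta(\eta,x)=\int_{x-\eta}^xE(x,y)b(y)\dd y
\end{equation}
define a classical solution of \eqref{eq:tire} for all $x\in\R$, called canonical. It satisfies $|f|\le\cS|b|<\zm$, and its force is $F[\alpha]\triangleq k\cQ\alpha$.

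(ii) If $\widehat G(\nu)<\infty$, two solutions on $x\ge0$ with the same slip satisfy $|\Delta f(x)|\le C\eu^{-\nu x}\norm{\Delta\zeta(\cdot,0)}_{L^2}$, where $C$ does not depend on the slip.
\end{lemma}
\begin{proof}
(i) By Assumption~\ref{ass:friction} and \eqref{eq:identities}, $\cS|\alpha|\le\zm\cS a=\zm(1-\cP1)<\zm$. Hence
\[
\phi\sum_n\psi^n\cS\cD^n|\alpha|=\phi\sum_n\psi^n\cA^n\cS|\alpha|<\zm .
\]
The series for $b$ therefore converges in $L^1_{\mathrm{loc}}$, and $\cS|b|<\zm$. Moreover, $b=\phi\alpha+\psi\cD b$, so $b$ is continuous. The function $\zeta$ satisfies \eqref{eq:tireA}, and $f=\cS b=\phi\cQ\alpha$. Since $\int_0^Lp\,\partial_\eta\zeta\dd\eta=\cP b$, the bracket in \eqref{eq:tireB} is $\cD b$, as required.

(ii) Integration along characteristics gives
\[
\Delta f(x)=\int_0^xS(x,y)\Delta b(y)\dd y+f_0(x),\qquad f_0(x)\triangleq E(x,0)\int_0^Lp(\eta+x)\Delta\zeta(\eta,0)\dd\eta .
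\]
Insert $\phi\Delta b=-\psi\Delta f'$ from \eqref{eq:carcass} and integrate by parts:
\[
\Delta f(x)=\psi\int_0^x\partial_yS(x,y)\Delta f(y)\dd y+\psi S(x,0)\Delta f(0)+\phi f_0(x).
\]
The sum of the last two terms vanishes for $x\ge L$ and is bounded by $\norm{p}_{L^2}\norm{\Delta\zeta(\cdot,0)}_{L^2}$. Another integration by parts and $S\le P$ give $\int_{-\infty}^x\partial_yS(x,y)\eu^{\nu(x-y)}\dd y\le\widehat p(\nu)$. Taking the supremum of $\eu^{\nu x}|\Delta f(x)|$ over bounded intervals proves the claim, with $C=\eu^{\nu L}\norm p_{L^2}/(1-\psi\widehat p(\nu))$.
\end{proof}

By Lemma~\ref{lem:history}, the forces are bounded along every motion. Then $Y$ is bounded on bounded intervals, and $\zeta$ solves a linear equation with bounded coefficients there. All motions therefore exist for $x\ge0$. For a constant history, $b=\alpha$ by \eqref{eq:carcass}, and $F[\alpha]$ is the quasi-static characteristic
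\begin{equation}\label{eq:static}
F^\qs(\alpha)=2F_z\sigma\alpha\int_0^LP(s)\eu^{-a(\alpha)s}\dd s .
\end{equation}

The next result compares two histories, with no restriction on their size.

\begin{proposition}[Incremental kernel]\label{prop:increment}
Let $\alpha,\tilde\alpha$ be histories with $G*|\Delta\alpha|<\infty$. Write $\Delta a=\varsigma\Delta\alpha$, with $\varsigma$ measurable and $|\varsigma|\le\Lip(a)$. Define
\begin{equation}\label{eq:R}
R(x,y)\triangleq S(x,y)\bigl(1-\varsigma(y)\tilde w(x,y)\bigr),\qquad
\tilde w(x,y)\triangleq\int_{-\infty}^y\frac{P(x-u)}{P(x-y)}\tilde E(y,u)\tilde b(u)\dd u,
\end{equation}
with $\tilde w=0$ where $P(x-y)=0$, and let $K$ be the kernel of $\sum_{n\ge0}\psi^n\cA^n\cR$. Then
\begin{equation}\label{eq:increment}
F[\alpha](x)-F[\tilde\alpha](x)=k\int_{-\infty}^xK(x,y)\Delta\alpha(y)\dd y,\qquad |K(x,y)|\le cG(x-y).
\end{equation}
For Dahl friction, $0<R<2S$ wherever $S>0$, and hence $K\ge0$.

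Furthermore, if $\zeta$ is any solution on $[x-L,x]$ with slip $\alpha$, and $\tilde\zeta$ is canonical, then
\begin{equation}\label{eq:deflection}
\phi\norm{\Delta\zeta(\cdot,x)}_\infty\le2\max_{[x-L,x]}|\Delta f|+2c\int_{x-L}^x|\Delta\alpha| .
\end{equation}
\end{proposition}
\begin{proof}
Differentiating $E(x,y)\tilde E(y,u)$ with respect to $y$ gives
\[
E(x,u)-\tilde E(x,u)=-\int_u^xE(x,y)\Delta a(y)\tilde E(y,u)\dd y .
\]
By Fubini's theorem, $\cS\Delta\alpha+(\cS-\tilde\cS)\tilde b=\cR\Delta\alpha$. Also $\Delta f=\cS\Delta b+(\cS-\tilde\cS)\tilde b$, whereas \eqref{eq:carcass} and \eqref{eq:identities} give $\phi\cS\Delta b=\phi\cS\Delta\alpha-\psi(\Delta f-\cA\Delta f)$. Together, these yield
\[
\Delta f=\psi\cA\Delta f+\phi\cR\Delta\alpha .
\]
Since $\Delta f$ is bounded and $\cA1=1$, iteration gives $\Delta f=\phi\sum_n\psi^n\cA^n\cR\Delta\alpha$.

If $\psi>0$, Assumption~\ref{ass:pressure} bounds the quotient in \eqref{eq:R} by $P(y-u)$, so that $|\tilde w(x,y)|\le(\tilde\cS|\tilde b|)(y)<\zm$. If $\psi=0$, then $\tilde b=\tilde\alpha$ and $|\tilde w(x,y)|\le\zm\int_{y-L}^y\tilde E(y,u)\tilde a(u)\dd u<\zm$. In both cases $|R|\le cS$, hence $|K|\le cQ$, and Lemma~\ref{lem:Q} gives \eqref{eq:increment}. For Dahl friction, $|\varsigma\tilde w|<1$.

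For \eqref{eq:deflection}, put $q\triangleq\phi\zeta+\psi f$. By \eqref{eq:carcass}, along each characteristic $q'=-a(q-\psi f)+\phi\alpha$, and $q=\psi f$ at the leading edge. Since $|\psi\tilde a\tilde f+\phi\tilde\alpha|\le\zm\tilde a$, it follows that $|\tilde q|\le\zm$. In
\[
\Delta q'=-a(\Delta q-\psi\Delta f)-\Delta a\,(\tilde q-\psi\tilde f)+\phi\Delta\alpha,
\]
the last two terms are then bounded together by $2c|\Delta\alpha|$. Variation of constants gives $|\Delta q|\le\psi\max|\Delta f|+2c\int|\Delta\alpha|$ over $[x-L,x]$, which implies \eqref{eq:deflection}.
\end{proof}

\section{Exact reduction}\label{sec:reduction}
Section~\ref{sec:slow} constructs a family of slow solutions. Section~\ref{sec:main} shows that it captures every motion, and Section~\ref{sec:sharp} examines the sharpness of the speed threshold.

\subsection{Slow solutions}\label{sec:slow}
With canonical tire states, \eqref{eq:general} becomes
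\begin{equation}\label{eq:memory}
Y'=g(x,Y)+\cN[Y],\qquad \cN[Y]\triangleq\sum_iB_iF_i\bigl[h_i(\cdot,Y(\cdot))\bigr].
\end{equation}
By \eqref{eq:increment},
\begin{equation}\label{eq:kappa}
\norm{\cN[Y](x)-\cN[\tilde Y](x)}\le\int_0^\infty\kappa(s)\norm{\Delta Y(x-s)}\dd s
\end{equation}
holds with
\begin{equation}\label{eq:kappaGeneral}
\kappa=\sum_ic_ik_i\norm{B_i}\Lip(h_i)\,G_i .
\end{equation}
For the open-loop vehicle \eqref{eq:open}, another choice is available. Let $\omega_0^2$ be the largest eigenvalue of $m^{-1}\sum_ik_ie_ie_i^\T$, so that $\omega_0$ is the highest natural frequency of the parked vehicle on its tires. Put $\bar c\triangleq\max_ic_i$ and $\bar G\triangleq\max_iG_i$. The symmetric matrix $\sum_ik_iK_i(x,y)e_ie_i^\T$ lies between $\pm\bar c\bar G(x-y)\sum_ik_ie_ie_i^\T$. Hence \eqref{eq:kappa} also holds with
\begin{equation}\label{eq:kappaOpen}
\kappa=\bar c\,\omega_0^2\,\bar G/v_x^2 .
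\end{equation}
With either choice, the condition used below is that some $\nu>0$ satisfies
\begin{equation}\label{eq:gap}
\widehat G_1(\nu),\widehat G_2(\nu)<\infty,\qquad \lambda+\widehat\kappa(\nu)<\nu .
\end{equation}
A continuous function $Y$ is called \emph{slow} if $\eu^{\nu y}\norm{Y(y)}$ stays bounded as $y\to-\infty$.

\begin{lemma}\label{lem:slow}
Let $\cN$ be any operator from slow functions to measurable functions that satisfies \eqref{eq:kappa}, with $\cN[0]$ bounded and $\lambda+\widehat\kappa(\nu)<\nu$. Then exactly one slow solution of $Y'=g(x,Y)+\cN[Y]$ on $\R$ passes through each point $(x_0,Y_0)$. Any two slow solutions satisfy
\begin{equation}\label{eq:backward}
\norm{\Delta Y(y)}\le\eu^{\nu(x-y)}\norm{\Delta Y(x)},\qquad y\le x .
\end{equation}
\end{lemma}
\begin{proof}
Suppose that $Y'=g(\cdot,Y)+w$ and $\tilde Y'=g(\cdot,\tilde Y)+\tilde w$, with $\norm{\Delta w(y)}\le M\eu^{\nu(x_0-y)}$ for $y\le x_0$. By \eqref{eq:onesided},
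\[
\norm{\Delta Y(y)}\le\eu^{\lambda(x_0-y)}\norm{\Delta Y(x_0)}+\frac{M}{\nu-\lambda}\bigl(\eu^{\nu(x_0-y)}-\eu^{\lambda(x_0-y)}\bigr).
\]
In the norm $\norm Y_*\triangleq\sup_{y\le x_0}\eu^{-\nu(x_0-y)}\norm{Y(y)}$, this implies
\begin{equation}\label{eq:key}
\norm{\Delta Y}_*\le\max\bigl\{\norm{\Delta Y(x_0)},\,M/(\nu-\lambda)\bigr\}.
\end{equation}
Map a slow $Z$ on $(-\infty,x_0]$ to the solution of $Y'=g(\cdot,Y)+\cN[Z]$ with $Y(x_0)=Y_0$. Comparison with $\tilde Y=0$ shows that $Y$ is slow. By \eqref{eq:kappa} and \eqref{eq:key}, the map is a contraction with constant $\widehat\kappa(\nu)/(\nu-\lambda)<1$. Its fixed point extends uniquely to $x>x_0$ by Picard iteration. For two slow solutions, \eqref{eq:key} applies with $M=\widehat\kappa(\nu)\norm{\Delta Y}_*$ and gives $\norm{\Delta Y}_*\le\norm{\Delta Y(x_0)}$. Since $x_0$ is arbitrary, this is \eqref{eq:backward}.
\end{proof}

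\subsection{The exact finite-dimensional model}\label{sec:main}
Under \eqref{eq:gap}, let $\zeta^\ex(x_0,Y_0)$ and $F_i^\ex(x_0,Y_0)$ be the canonical deflections and forces at $x_0$ along the slow solution of \eqref{eq:memory} through $(x_0,Y_0)$. They involve only the past of the inputs. They do not depend on the choice of $\nu$, because a solution that is slow for one value is slow for all larger values. The exact and quasi-static vector fields are
\[
g^\ex(x,Y)\triangleq g(x,Y)+\sum_iB_iF_i^\ex(x,Y),\qquad g^\qs(x,Y)\triangleq g(x,Y)+\sum_iB_iF_i^\qs\bigl(h_i(x,Y)\bigr).
\]

\begin{theorem}\label{thm:reduction}
Under Assumptions~\ref{ass:friction} and~\ref{ass:pressure}, consider the ODE-PDE system \eqref{eq:tire}, \eqref{eq:general}, and suppose that \eqref{eq:gap} holds.
\begin{enumerate}
\item[(a)] The maps $g^\ex$ and $\zeta^\ex$ are globally Lipschitz in $Y$, uniformly in $x$. For every solution of
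\begin{equation}\label{eq:exact}
\bar Y'=g^\ex(x,\bar Y),
\end{equation}
the pair $(\bar Y,\zeta^\ex(x,\bar Y))$ solves the ODE-PDE system for all $x\in\R$.
\item[(b)] There is a constant $C$ with the following property. Every motion $(Y,\zeta)$ has a unique solution $\bar Y$ of \eqref{eq:exact}, called its shadow, such that, with $d\triangleq\norm{\zeta_0-\zeta^\ex(0,Y_0)}_{L^2}$,
\begin{align*}
\norm{Y(x)-\bar Y(x)}&\le Cd\,\eu^{-\nu x},&&x\ge0,\\
\norm{\zeta(\cdot,x)-\zeta^\ex(x,\bar Y(x))}_\infty&\le Cd\,\eu^{-\nu x},&&x\ge\max\{L_1,L_2\}.
\end{align*}
\item[(c)] If $g$ and $h_i$ do not depend on $x$, neither does $g^\ex$, and for all $Y\in\R^n$
\begin{equation}\label{eq:relative}
\norm{g^\ex(Y)-g^\qs(Y)}\le\theta\norm{g^\ex(Y)},\qquad \theta\triangleq\frac{\widehat\kappa(\nu)-\widehat\kappa(0)}{\nu}<1 .
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}
(a) By \eqref{eq:kappa} and \eqref{eq:backward},
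\begin{equation}\label{eq:lipex}
\Lip(g^\ex)\le\Lip(g)+\widehat\kappa(\nu).
\end{equation}
Likewise, \eqref{eq:increment}, \eqref{eq:deflection}, and \eqref{eq:backward} show that $F_i^\ex$ and $\zeta^\ex$ are Lipschitz in $Y$, the latter in the supremum norm. They are continuous along slow solutions, and therefore continuous in $x$. Slow solutions satisfy \eqref{eq:exact} by definition. One passes through every point, so by uniqueness they are all the solutions of \eqref{eq:exact}. Lemma~\ref{lem:history}(i) completes the proof of (a).

(b) Extend $Y$ to $x<0$ by the slow solution through $(0,Y_0)$. The canonical deflection for the extended slip equals $\zeta^\ex(0,Y_0)$ at $x=0$. By Lemma~\ref{lem:history}(ii), the extended function satisfies $Y'=g(x,Y)+\cN[Y]+w$ on $\R$, where $w=0$ for $x<0$ and $\norm{w(x)}\le C_1d\,\eu^{-\nu x}$.

For $T>0$, let $Y_T$ be the slow solution through $(T,Y(T))$. The number $D_T\triangleq\sup_{x\le T}\eu^{\nu x}\norm{Y(x)-Y_T(x)}$ is finite, and \eqref{eq:key} gives $(\nu-\lambda)D_T\le\widehat\kappa(\nu)D_T+C_1d$. Thus
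\[
D_T\le C_2d,\qquad C_2\triangleq C_1/\bigl(\nu-\lambda-\widehat\kappa(\nu)\bigr).
\]
In particular, $Y_T(0)$ is bounded. Along a sequence $T\to\infty$, the functions $Y_T$ converge locally uniformly to a solution $\bar Y$ of \eqref{eq:exact}, and $\norm{Y(x)-\bar Y(x)}\le C_2d\,\eu^{-\nu x}$ on $\R$. Lemma~\ref{lem:history}(ii) and \eqref{eq:increment} give a bound of the same form for the forces, and \eqref{eq:deflection} then gives it for the deflections.

Condition \eqref{eq:gap}, and hence \eqref{eq:backward}, also holds with some $\nu_1<\nu$. Two shadows therefore satisfy $\norm{\Delta\bar Y(0)}\le2Cd\,\eu^{(\nu_1-\nu)x}$ for all $x\ge0$, and they coincide.

(c) Translates of slow solutions are slow solutions, so $g^\ex$ is autonomous. Let $\bar Y$ be the slow solution with $\bar Y(0)=Y$. Applying \eqref{eq:backward} to $\bar Y$ and its translates gives $\norm{\bar Y'(-s)}\le\eu^{\nu s}\norm{g^\ex(Y)}$ for $s\ge0$. Hence
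\[
\norm{\bar Y(-s)-Y}\le\frac{\eu^{\nu s}-1}{\nu}\norm{g^\ex(Y)} .
\]
Inequality \eqref{eq:kappa}, applied to $\bar Y$ and to the constant function $Y$, now yields \eqref{eq:relative}.
\end{proof}

Two consequences follow. The first is obtained by inserting \eqref{eq:kappaOpen} into \eqref{eq:gap}.

\begin{corollary}[Speed threshold]\label{cor:speed}
For the vehicle \eqref{eq:tire}, \eqref{eq:open} with any bounded continuous steering input, Theorem~\ref{thm:reduction} applies, with $n=2$, at every speed $v_x>v_\star$, where
\begin{equation}\label{eq:vstar}
v_\star^2\triangleq\bar c\,\omega_0^2\inf_{\nu>1/(2\varrho)}\frac{\widehat{\bar G}(\nu)}{\nu-1/(2\varrho)} .
\end{equation}
This threshold is finite if and only if $\psi_i\widehat p_i(1/(2\varrho))<1$ for both axles, and in particular for rigid carcasses.
\end{corollary}

\begin{corollary}[Transfer of finite-dimensional designs]\label{cor:lyapunov}
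In the setting of Theorem~\ref{thm:reduction}(c), let $V\in C^1(\R^n)$ be radially unbounded and positive definite about $Y^\star$. Suppose that, for some $V_0\in(0,\infty]$,
\[
\nabla V^\T g^\qs<-\theta\norm{\nabla V}\norm{g^\qs}\qquad\text{wherever }0<V<V_0 .
\]
Then every motion whose shadow starts in $\{V<V_0\}$ converges to $(Y^\star,\zeta^\ex(Y^\star))$. If $V_0=\infty$, all motions do.
\end{corollary}
\begin{proof}
Where $0<V<V_0$, the vectors $\nabla V$, $g^\qs$, and $g^\ex$ are nonzero. By \eqref{eq:relative}, the angle between $g^\ex$ and $g^\qs$ is at most $\arcsin\theta$. The angle between $g^\qs$ and $-\nabla V$ is smaller than $\arccos\theta$. Hence $\nabla V^\T g^\ex<0$, so the shadow converges to $Y^\star$, and Theorem~\ref{thm:reduction}(b) applies.
\end{proof}

\begin{remark}\label{rem:tau}
For Dahl tires with rigid carcass and constant pressure, let $L=\max_iL_i$ and $\tau_z=L/v_x$. Then $\widehat{\bar G}(\nu)=(\eu^{\nu L}-1-\nu L)/(\nu^2L)$. If $L\le\varrho/10$, the choice $\nu L=2.15$ in \eqref{eq:vstar} shows that $\omega_0\tau_z<0.94$ is sufficient. The time against which $\tau_z$ is to be measured is thus $1/\omega_0$, which depends neither on the speed nor on the maneuver.
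\end{remark}

\subsection{Sharpness of the speed threshold}\label{sec:sharp}
At zero steering, say that the vehicle has a \emph{planar reduction} if there are constants $C$ and $0<\nu_1<\nu$, and a family of solutions $\bar Y$ of \eqref{eq:memory} on $\R$, such that:
\begin{enumerate}
\item[(R1)] the values $\bar Y(0)$ cover $\R^2$, and $\norm{\bar Y(y)}\le C\eu^{\nu_1(x-y)}\norm{\bar Y(x)}$ for $y\le x$;
\item[(R2)] every motion satisfies $\norm{Y(x)-\bar Y(x)}\le C\norm{(Y_0,\zeta_0)}\eu^{-\nu x}$, $x\ge0$, for some member of the family.
\end{enumerate}
Theorem~\ref{thm:reduction} and \eqref{eq:backward} provide such a family whenever $v_x>v_\star$.

\begin{proposition}\label{prop:sharp}
Consider a vehicle with $l_1=l_2=\varrho$ and identical axles with Dahl friction. Let $\nu_c>0$ minimize $\widehat G(\nu)/\nu$, and set $v_c^2\triangleq\omega_0^2\widehat G(\nu_c)/\nu_c$. At $v_x=v_c$, the vehicle has no planar reduction. If $2\varrho\nu_c>1$, then
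\[
v_\star/v_c\le\sqrt2\,\bigl(1-1/(2\varrho\nu_c)\bigr)^{-1/2}.
\]
\end{proposition}
\begin{proof}
The minimum exists because $\widehat G(\nu)/\nu$ diverges at both ends of its interval of finiteness. The bound on $v_\star$ follows by taking $\nu=\nu_c$ in \eqref{eq:vstar}. Since $\sum_ie_ie_i^\T$ is twice the identity, the system with $a\equiv0$ reads
\begin{equation}\label{eq:linear}
Z'=NZ-\kappa_0*Z,\qquad \kappa_0\triangleq\omega_0^2G/v_c^2,
\end{equation}
and the choice of $\nu_c$ gives $\widehat\kappa_0(\nu_c)=\nu_c$ and $\widehat\kappa_0'(\nu_c)=1$. Suppose that a planar reduction exists. Then $\nu>\nu_c$ or $\nu_1<\nu_c$.

Let $\nu>\nu_c$. For $T\ge1$, the function $Z_T(x)=(1-x/T)\eu^{-\nu_cx}[1\ \ 0]^\T$ solves \eqref{eq:linear}. Its state at $x=0$, with deflections given by \eqref{eq:canonical} for $a\equiv0$, is bounded uniformly in $T$. Start the nonlinear system from $\epsilon$ times this state. Dividing the solution by $\epsilon$ replaces $a$ with $\epsilon a$, so $Y/\epsilon\to Z_T$ on $[0,T]$ as $\epsilon\downarrow0$. For $0\le y\le T$, (R1) and (R2) give
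\[
\norm{Y(y)}\le C\eu^{\nu_1(T-y)}\bigl(\norm{Y(T)}+C'\epsilon\eu^{-\nu T}\bigr)+C'\epsilon\eu^{-\nu y},
\]
with $C'$ independent of $\epsilon$ and $T$. Divide by $\epsilon$, let $\epsilon\downarrow0$, use $Z_T(T)=0$, and let $T\to\infty$. The result is $\eu^{-\nu_cy}\le C'\eu^{-\nu y}$ for all $y\ge0$, which is false.

Let $\nu_1<\nu_c$, and take members of the family with $\bar Y(0)=\epsilon[0\ \ 1]^\T$. On $y\le0$, $\norm{\bar Y(y)}/\epsilon\le C\eu^{-\nu_1y}$. The forces are $k\cQ\alpha_i$, where $Q\le G$, and $Q\to G$ pointwise as $\epsilon\downarrow0$. By the Arzel\`a--Ascoli and dominated convergence theorems, a subsequence of $\bar Y/\epsilon$ converges to a solution $Z$ of \eqref{eq:linear} on $(-\infty,0]$ with the same bound and with second component $Z_2(0)=1$. The function $U(x)\triangleq\eu^{\nu_cx}Z_2(x)$ decays exponentially as $x\to-\infty$, and
\[
U'(x)=\int_0^\infty\eu^{\nu_cs}\kappa_0(s)\bigl(U(x)-U(x-s)\bigr)\dd s .
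\]
Integration from $-\infty$ gives $U=\Pi*U$, where $\Pi(s)\triangleq\int_s^\infty\eu^{\nu_cu}\kappa_0(u)\dd u\ge0$ has integral $\widehat\kappa_0'(\nu_c)=1$. This is impossible at the leftmost point where $|U|$ attains its maximum.
\end{proof}

For the tires of Remark~\ref{rem:tau}, $\nu_cL\approx2.15$, and $v_\star/v_c<1.44$ whenever $L\le\varrho/10$.

\section{Global dynamics}\label{sec:global}
A planar system may still have limit cycles. With increasing tire characteristics, the quasi-static model has none, because its divergence is negative. That divergence tends to zero as the tires saturate, so the property does not carry over by a uniform perturbation argument. This section proves it for the ODE-PDE system by using the sign of the incremental kernel.

The system is now \eqref{eq:tire}, \eqref{eq:open}, with Dahl friction and constant steering. For an axle with $\psi=0$, set $\chi(\nu)\triangleq0$. For $\psi>0$, set
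\begin{equation}\label{eq:chi}
\chi(\nu)\triangleq\max\Bigl\{\nu\widehat G(\nu),\ \frac\psi\phi\nu\widehat G(\nu)+\frac{\psi^2}{\phi}\norm p_\infty\Bigl[\bigl(1+\psi\nu\widehat G(\nu)\bigr)\eu^{\nu L}\widehat G(\nu)-\widehat G(0)\Bigr]\Bigr\}.
\end{equation}

\begin{assumption}[Speed and tire memory]\label{ass:phase}
There is $\nu>0$ such that
\[
\frac1\varrho+\frac{2\omega_0^2}{v_x^2}\widehat{\bar G}(\nu)\le\nu,\qquad \nu L_i<\frac\pi2,\qquad \chi_i(\nu)<\cos(\nu L_i),\qquad i\in\{1,2\}.
\]
\end{assumption}

Only the first inequality involves the speed. If the others hold for some $\nu>1/\varrho$, the assumption holds at all speeds above an explicit value. For rigid carcasses, this only requires $L_i<\pi\varrho/2$. Assumption~\ref{ass:phase} implies \eqref{eq:gap}, and \eqref{eq:lipex} gives $\Lip(g^\ex)\le\nu$. The flow of $g^\ex$ is denoted by $\Phi_x$.

\subsection{Area contraction}
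The first lemma states that the tire does not delay a slowly varying signal by as much as a quarter of a turn.

\begin{lemma}\label{lem:phase}
Let $K$ be the kernel of $\sum_n\psi^n\cA^n\cR$, where $0\le R\le2S$ and $R>0$ wherever $S>0$. Suppose that $\nu L<\pi/2$ and $\chi(\nu)<\cos(\nu L)$. If $W:[y,\infty)\to\mathbb C$ is locally Lipschitz with $W(y)=1$ and $|W'|\le\nu|W|$, then
\[
\RE\int_y^\infty K(x,y)W(x)\dd x>0 .
\]
\end{lemma}
\begin{proof}
The function $W$ has no zeros, and its logarithm is $\nu$-Lipschitz. Hence $\RE W(u)\ge|W(u)|\cos(\nu L)$ for $y\le u\le y+L$, and
\[
|W(x)-W(u)|\le|W(u)|\,\varphi(x-u),\qquad \varphi(s)\triangleq\eu^{\nu s}-1,\qquad x\ge u\ge y.
\]
Let $\mathfrak m_u$ be the positive measure on $[u,\infty)$ obtained by applying $\sum_n\psi^n\cA^n$ to the Dirac mass at $u$. It is shown below that
\begin{equation}\label{eq:moment}
\int\varphi(x-u)\,\mathfrak m_u(\mathrm dx)\le\chi(\nu)\,\mathfrak m_u(\R).
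\end{equation}
Consequently, $\RE\int W\dd\mathfrak m_u\ge\mathfrak m_u(\R)|W(u)|(\cos(\nu L)-\chi(\nu))>0$ for $y\le u\le y+L$. The lemma then follows from
\[
\int_y^\infty K(x,y)W(x)\dd x=\int_y^{y+L}R(u,y)\Bigl(\int W\dd\mathfrak m_u\Bigr)\dd u,
\]
where the integrals converge absolutely because $K\le2G$.

For $\psi=0$, \eqref{eq:moment} is trivial. For $\psi>0$, expand $\cA^n=(\cP+\cS a)^n$ and sort the terms by their rightmost factor $\cS a$. This gives
\[
\sum_n\psi^n\cA^n=(I+\psi\cQ a)\sum_n\psi^n\cP^n .
\]
For $n\ge1$, $\cP^n$ has kernel $p^{*n}(x-u)E(x,u)$. With $\gamma\triangleq\sum_{n\ge1}\psi^np^{*n}$, the measure $\mathfrak m_u$ is therefore the unit mass at $u$ plus the three integrable densities
\begin{gather*}
d_1(x)=\psi a(u)Q(x,u),\qquad d_2(x)=\gamma(x-u)E(x,u),\\
d_3(x)=\psi\int_0^{x-u}Q(x,u+s)\,a(u+s)E(u+s,u)\gamma(s)\dd s .
\end{gather*}
By Lemma~\ref{lem:Q} and \eqref{eq:Ghat},
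\begin{align*}
\int\varphi(x-u)d_1(x)\dd x&=\int_0^\infty\nu\eu^{\nu s}\int_u^\infty d_1(x+s)\dd x\dd s\le\nu\widehat G(\nu)\int d_1,\\
\int\varphi(x-u)d_2(x)\dd x&\le\frac1{1-\psi\widehat p(\nu)}-\frac1\phi=\frac\psi\phi\nu\widehat G(\nu).
\end{align*}
Since $Q\le G$ and $\int_0^\infty a(u+s)E(u+s,u)\dd s\le1$,
\[
\int\varphi(x-u)d_3(x)\dd x\le\psi\sup_{s\ge0}\gamma(s)\bigl(\eu^{\nu s}\widehat G(\nu)-\widehat G(0)\bigr).
\]
The last bracket is nonnegative and increasing in $s$, and $p$ is supported in $[0,L]$. Writing $p^{*n}=p*p^{*(n-1)}$ thus gives
\[
p^{*n}(s)\bigl(\eu^{\nu s}\widehat G(\nu)-\widehat G(0)\bigr)\le\norm p_\infty\bigl(\eu^{\nu L}\widehat p(\nu)^{n-1}\widehat G(\nu)-\widehat G(0)\bigr).
\]
After summing over $n$ and using \eqref{eq:Ghat}, the contributions of $d_2$ and $d_3$ are together at most the second entry of \eqref{eq:chi}. The left side of \eqref{eq:moment} is therefore at most $\chi(\nu)(1+\int d_1)\le\chi(\nu)\mathfrak m_u(\R)$.
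\end{proof}

\begin{lemma}\label{lem:area}
Under Assumption~\ref{ass:phase}, no bounded measurable set of positive area is backward invariant under $\Phi_x$. At every equilibrium, $g^\ex$ is differentiable and its Jacobian has negative trace.
\end{lemma}
\begin{proof}
Call $Y\in\R^2$ \emph{admissible} if, along its orbit, each slip angle is either nonzero almost everywhere or identically zero. Admissible points form an invariant set that contains the equilibria. This set has full measure by Fubini's theorem, since $\{\alpha_i=0\}$ is a line and every $\Phi_x$ is bi-Lipschitz.

\emph{Linearization.} Fix an admissible $Y$. Let $K_i$ be the kernel of Proposition~\ref{prop:increment} when both histories equal the slip $\alpha_i$ along the orbit of $Y$, with $\varsigma=\sgn(\alpha_i)/\zeta_{\mathrm m,i}$. For $\epsilon_j\downarrow0$ and $\xi_j\to\xi$ in $\R^2$, put
\[
Z_j(x)\triangleq\bigl(\Phi_x(Y+\epsilon_j\xi_j)-\Phi_x(Y)\bigr)/\epsilon_j .
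\]
Then $\norm{Z_j'}\le\nu\norm{Z_j}$ and $\norm{Z_j(x)}\le\eu^{\nu|x|}\norm{\xi_j}$. Apply \eqref{eq:increment} with the orbit of $Y$ as the history bearing the tilde. It shows that $Z_j$ solves
\begin{equation}\label{eq:variational}
Z'(x)=NZ(x)-\frac1{mv_x^2}\sum_ik_ie_ie_i^\T\int_{-\infty}^xK_i(x,y)Z(y)\dd y
\end{equation}
with kernels $K_i^j$ in place of $K_i$, where $0\le K_i^j\le2G_i$.

For every $x$, $K_i^j(x,y)\to K_i(x,y)$ for almost every $y$. Indeed, the coefficients $a$ converge locally uniformly. Where $\alpha_i(y)\ne0$, the slope $\varsigma(y)$ may be taken equal to its limit for large $j$, and if $\alpha_i\equiv0$, then $\tilde w=0$. Finally, the $n$th term of the series for $K_i^j$ is bounded by $2\psi_i^n$.

By the Arzel\`a--Ascoli and dominated convergence theorems, every subsequence of $Z_j$ has a further subsequence that converges to a slow solution of \eqref{eq:variational} with $Z(0)=\xi$, and $Z_j'(0)$ converges to the right side of \eqref{eq:variational} at $0$. By Lemma~\ref{lem:slow}, this solution is unique, and hence linear in $\xi$. Thus $\Phi_x$ and $g^\ex$ are differentiable at every admissible point. The matrix $A(x)\triangleq Dg^\ex(\Phi_xY)$ has norm at most $\nu$, and passing to the limit in the ODE for $Z_j$ gives $Z'=AZ$. Let $\Gamma(y,x)$ be its transition matrix, so that $Z(y)=\Gamma(y,x)Z(x)$. Since $\tr N=0$, \eqref{eq:variational} yields
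\begin{equation}\label{eq:trace}
\tr A(x)=-\int_{-\infty}^xH(x,y)\dd y,\qquad H(x,y)\triangleq\frac1{mv_x^2}\sum_ik_iK_i(x,y)\,e_i^\T\Gamma(y,x)e_i .
\end{equation}

\emph{A Dulac function.} For fixed $y$, the vector $W(x)\triangleq\Gamma(y,x)^\T e_i$ satisfies $W'=-A^\T W$. Identify $\R^2$ with $\mathbb C$ by a similarity that sends $e_i$ to $1$. Then $e_i^\T\Gamma(y,x)e_i=\norm{e_i}^2\RE W(x)$, and Lemma~\ref{lem:phase} gives
\[
\varpi(\Phi_yY)\triangleq\int_y^\infty H(x,y)\dd x>0 .
\]
At an equilibrium, $H$ depends only on $x-y$, so $\tr A=-\varpi<0$. In general, define
\[
\Psi(Y)\triangleq\int_0^\infty\int_{-\infty}^0H(x,y)\dd y\dd x .
\]
This function is measurable. It is bounded because $|H(x,y)|\le C\bar G(x-y)\eu^{\nu(x-y)}$ and $\widehat{\bar G}$ is finite slightly beyond $\nu$. Integrate $H$ over $\{x>0,\ y<T,\ y<x\}$, splitting this region once at $x=T$ and once at $y=0$. With \eqref{eq:trace} and Liouville's formula, this gives
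\[
\log\det D\Phi_T(Y)=\int_0^T\tr A=\Psi(\Phi_TY)-\Psi(Y)-\int_0^T\varpi(\Phi_yY)\dd y .
\]
For $T>0$ and a bounded set $D$ of positive area, a change of variables therefore shows that $\int_{\Phi_TD}\eu^{-\Psi}<\int_D\eu^{-\Psi}$. This excludes $D\subset\Phi_TD$.
\end{proof}

\subsection{Classification of the motions}
The equilibria of the ODE-PDE system correspond to the zeros of $g^\qs$, which by \eqref{eq:relative} are those of $g^\ex$. For Dahl friction, \eqref{eq:static} reads
\begin{equation}\label{eq:dahlstatic}
F_i^\qs(\alpha)=2\mu_iF_{zi}\sgn(\alpha)\int_0^{L_i}p_i(\eta)\bigl(1-\eu^{-\sigma_i|\alpha|\eta/\mu_i}\bigr)\dd\eta .
\end{equation}
This is a bounded odd $C^1$ function with positive derivative. At an equilibrium, let $\tilde C_i>0$ be its derivative, and set
\[
\Omega\triangleq(l_1+l_2)^2\tilde C_1\tilde C_2+mv_x^2\bigl(l_2\tilde C_2-l_1\tilde C_1\bigr).
\]
The quasi-static Jacobian has negative trace, and its determinant is a positive multiple of $\Omega$. It is thus Hurwitz exactly when $\Omega>0$.

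\begin{theorem}\label{thm:global}
Under Assumptions~\ref{ass:pressure} and~\ref{ass:phase}, consider the vehicle \eqref{eq:tire}, \eqref{eq:open} with Dahl friction and arbitrary constant steering angles.
\begin{enumerate}
\item[(a)] Every motion either converges to an equilibrium or spins, in the sense that both slip angles tend to $+\infty$ or both tend to $-\infty$. In particular, there is no nonconstant periodic motion.
\item[(b)] If $l_1\mu_1F_{z1}<l_2\mu_2F_{z2}$, every motion converges to an equilibrium.
\item[(c)] An equilibrium is locally exponentially stable if $\Omega>0$, and unstable if $\Omega<0$.
\end{enumerate}
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:reduction}, it suffices to prove (a) and (b) for the orbits $Y(x)$ of $\Phi_x$. The following facts about planar flows are used (Hartman 1964, Chapter VII). An orbit meets a compact transversal segment $\Sigma$ finitely often in a bounded interval of $x$. If the orbit is not periodic, its successive crossings are strictly monotone along $\Sigma$. The arc between two consecutive crossings and the segment joining them form a Jordan curve. One side of this curve is forward invariant, and contains the later orbit and the part of $\Sigma$ beyond the second crossing. The other side is backward invariant, and contains the part of $\Sigma$ before the first. By Lemma~\ref{lem:area}, there are no nonconstant periodic orbits, and \emph{the forward invariant side is always the bounded one}.

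\emph{Step 1: equilibria are isolated.} At an equilibrium, $F_1=l_2u$ and $F_2=l_1u$ for a number $u$ that determines the equilibrium and solves
\[
J(u)\triangleq(F_1^\qs)^{-1}(l_2u)-(F_2^\qs)^{-1}(l_1u)+c_0u=\delta_2-\delta_1,\qquad c_0\triangleq\frac{(l_1+l_2)^2}{mv_x^2}.
\]
On $[0,\infty)$, each function \eqref{eq:dahlstatic} is the restriction of an entire function $\mathcal F_i$. Hence $J$ is odd, and analytic on the nonnegative part of its domain, including $u=0$. A nonisolated equilibrium would force $J\equiv0$. The entire map $\alpha\mapsto\alpha-c_0\mathcal F_2(\alpha)/l_1$ would then be a left inverse of $\alpha\mapsto\alpha+c_0\mathcal F_1(\alpha)/l_2$ on an interval, and so on $\mathbb C$. An injective entire map is affine. This is impossible, since $\mathcal F_1$ is bounded and nonconstant on $[0,\infty)$.

\emph{Step 2: limit points are equilibria.} Let $q$ be an $\omega$-limit point of an orbit, with $g^\ex(q)\ne0$. The orbit crosses a transversal $\Sigma$ centered at $q$ at points $q_j$ that tend monotonically to $q$. The part $\Sigma^+$ of $\Sigma$ beyond $q$ lies inside every Jordan curve $\mathcal C_j$ formed with $[q_j,q_{j+1}]$. A backward orbit from $\Sigma^+$ can leave the interior of $\mathcal C_1$ only through $[q_1,q_2]$, which lies outside $\mathcal C_j$ for $j\ge3$. It would then have met all the segments $[q_j,q_{j+1}]$, $j\ge3$, in a bounded interval, which is impossible. The backward orbits from $\Sigma^+$ thus fill a bounded, backward invariant set of positive area, contrary to Lemma~\ref{lem:area}.

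If an orbit has an equilibrium as a limit point but does not converge to it, it also has a limit point on every small circle around it. Steps 1 and 2 exclude this. Hence every orbit converges to an equilibrium or satisfies $\norm{Y(x)}\to\infty$.

\emph{Step 3: escaping orbits spin.} Since the forces are bounded, there is $M$ such that $|Y_2'|\le M$ and $|Y_1'+Y_2/\varrho|\le M$ on every orbit. Let $\norm{Y(x)}\to\infty$, and suppose that $Y_1$ has arbitrarily large zeros. At these zeros eventually $|Y_2|>\varrho M$, so they are transversal and alternate in direction. The orbit then crosses the transversal half-line $\{Y_1=0,\ Y_2>\varrho M\}$ twice, and is trapped inside a Jordan curve, a contradiction.

Thus $Y_1$ eventually has one sign, say positive; the other case is symmetric. For every $T>0$ and all large $x$,
\[
0<Y_1(x\pm T)\le Y_1(x)\mp TY_2(x)/\varrho+MT+MT^2/(2\varrho).
\]
Hence $|Y_2|\le\varrho Y_1/T+M\varrho+MT/2$. It follows that $Y_1\to\infty$ and $Y_2/Y_1\to0$, so both slip angles tend to $+\infty$. This proves (a).

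Along such an orbit, $\cS\alpha=\zm(1-\cP1)$ for large $x$, and $\cP1\to0$. Hence $f=\phi\sum_n\psi^n\cA^n\cS\alpha\to\zm$ on each axle, that is, $F_i\to2\mu_iF_{zi}$. Therefore
\[
Y_2'\to\frac{2(l_2\mu_2F_{z2}-l_1\mu_1F_{z1})}{m\varrho v_x^2}.
\]
If this limit is positive, then $Y_2\to\infty$ and $Y_1'\to-\infty$, contradicting $Y_1>0$. This proves (b).

\emph{Step 4: stability.} Let $A^\ex$ and $A^\qs$ be the Jacobians of $g^\ex$ and $g^\qs$ at an equilibrium with $\Omega\ne0$. By \eqref{eq:relative}, $\norm{(A^\qs-A^\ex)\xi}\le\theta\norm{A^\ex\xi}$ for all $\xi$. Since $A^\qs$ is invertible, so is $A^\ex$. Since $\theta<1$, so is every matrix on the segment between them. Thus $\det A^\ex$ has the sign of $\Omega$, and $\tr A^\ex<0$ by Lemma~\ref{lem:area}.

If $\Omega<0$, $A^\ex$ has a positive eigenvalue. The equilibrium is then unstable for \eqref{eq:exact}, and hence for the ODE-PDE system. If $\Omega>0$, $A^\ex$ is Hurwitz. An initial condition at a small distance $\epsilon$ from the equilibrium has $d=O(\epsilon)$, so its shadow starts at distance $O(\epsilon)$ and converges exponentially. Theorem~\ref{thm:reduction}(b), together with locally Lipschitz dependence on the initial condition over $0\le x\le\max_iL_i$, gives local exponential stability.
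\end{proof}

\section{Numerical example}\label{sec:example}
The conditions are evaluated for the car in Table 1 of Romano et al.\ (2026c), taking the pressure to be constant. In SI units, $m=1300$, $I_z=2000$, $(l_1,l_2)=(1.4,1)$, $(F_{z1},F_{z2})=(2660,3720)$, $(L_1,L_2)=(0.11,0.09)$, and $(\sigma_1,\sigma_2)=(240,269)$. Both axles have a flexible carcass with $\psi=0.08$, and Dahl friction with $\mu=1$. These values give $1/\varrho\approx0.806$, $\omega_0\approx48.7$, and $2\omega_0^2<4740$. The kernels $G_i$ are nonincreasing and differ only in their length scale, so $\bar G=G_1$ and
\[
\nu\widehat{\bar G}(\nu)=\frac{u}{0.92-0.08u},\qquad u=\frac{\eu^{\nu L_1}-1}{\nu L_1}-1 .
\]

Since $\widehat{\bar G}(15)<0.1298$, \eqref{eq:gap} holds with $\nu=15$ for all $v_x\ge6.5$. From about $24\ \mathrm{km\,h^{-1}}$ upwards, every motion therefore approaches its planar shadow at least as fast as $\eu^{-15x}$, for any bounded continuous steering input. For $\nu=7.5$, one finds $\widehat{\bar G}(\nu)<0.0844$ and
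\[
\chi_1(\nu)<0.64<\cos(\nu L_1),\qquad \chi_2(\nu)<0.49<\cos(\nu L_2).
\]
Assumption~\ref{ass:phase}, and with it parts (a) and (c) of Theorem~\ref{thm:global}, thus holds for all $v_x\ge7.8$, or about $28\ \mathrm{km\,h^{-1}}$. The hypothesis of part (b) is not met by this car.

Table~\ref{tab:theta} lists bounds on the relative error \eqref{eq:relative}. Its last row refers to the feedback $\delta_1=2.038\beta-0.458r$ of Romano et al.\ (2026c), without input delay, for which \eqref{eq:kappaGeneral} gives $\kappa\le23.3\,\bar G$.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|c|}
\hline
\textbf{Steering} & $v_x$ ($\mathrm{m\,s^{-1}}$) & $\nu$ ($\mathrm{m^{-1}}$) & \textbf{Bound on} $\theta$\\
\hline
Constant & 10 & 4 & 0.14\\
Constant & 20 & 1.2 & 0.031\\
Constant & 50 & 1.2 & 0.005\\
State feedback & 50 & 2 & 0.062\\
\hline
\end{tabular}
\caption{Relative error of the quasi-static vector field over the whole phase plane.}
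\label{tab:theta}
\end{table}

\section{Conclusions}\label{sec:conclusions}
For the tire models considered, the single-track vehicle reduces exactly to a planar system above the speed \eqref{eq:vstar}. For constant steering, the quasi-static model approximates that system with a uniform relative error. The reduction extends to Lipschitz controllers satisfying \eqref{eq:gap}, and for short contact patches its threshold cannot in general be lowered by much more than a factor $\sqrt2$. With Dahl friction, constant steering, and Assumption~\ref{ass:phase}, tire memory creates no sustained oscillation of any amplitude and changes the stability of no nondegenerate steady turn.

Internal tire damping, input delays, and discontinuous feedback have not been treated. For Stribeck friction, the reduction remains valid, but the incremental kernel may change sign and limit cycles are not excluded. By Theorem~\ref{thm:reduction}, their existence above the threshold is a question about a planar ODE.

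\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt}
\small
\item Anikushin, M. (2020). Frequency theorem and inertial manifolds for neutral delay equations. arXiv:2003.12499.
\item Barlow, R. E. and F. Proschan (1975). \emph{Statistical Theory of Reliability and Life Testing}. New York: Holt, Rinehart and Winston.
\item Buza, G. and G. Haller (2025). Existence of spectral submanifolds in time delay systems. arXiv:2512.22062.
\item Chicone, C. (2003). Inertial and slow manifolds for delay equations with small delays. \emph{J. Differential Equations} 190, 364--406.
\item Della Rossa, F., G. Mastinu, and C. Piccardi (2012). Bifurcation analysis of an automobile model negotiating a curve. \emph{Veh. Syst. Dyn.} 50(10), 1539--1562.
\item Driver, R. D. (1968). On Ryabov's asymptotic characterization of the solutions of quasi-linear differential equations with small delays. \emph{SIAM Rev.} 10, 329--341.
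\item Guiggiani, M. (2023). \emph{The Science of Vehicle Dynamics}. 3rd ed. Cham: Springer.
\item Hartman, P. (1964). \emph{Ordinary Differential Equations}. New York: Wiley.
\item Pacejka, H. B. (2012). \emph{Tire and Vehicle Dynamics}. 3rd ed. Amsterdam: Elsevier.
\item Pazy, A. (1983). \emph{Semigroups of Linear Operators and Applications to Partial Differential Equations}. New York: Springer.
\item Romano, L., O. M. Aamo, J. \AA slund, and E. Frisk (2024). Stability analysis of linear single-track models with transient tyre dynamics. \emph{Veh. Syst. Dyn.} doi:10.1080/00423114.2024.2445163.
\item Romano, L., O. M. Aamo, J. \AA slund, and E. Frisk (2026a). Semilinear single-track vehicle models with distributed tyre friction dynamics. \emph{Nonlinear Dyn.} 114, 138. arXiv:2601.06854.
\item Romano, L., O. M. Aamo, M. Krsti\'c, J. \AA slund, and E. Frisk (2026b). Passivity-exploiting stabilization of semilinear single-track vehicle models with distributed tire friction dynamics. \emph{Automatica} 193, 113223. arXiv:2602.08767.
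\item Romano, L., O. M. Aamo, M. Krsti\'c, J. \AA slund, and E. Frisk (2026c). Stability and stabilization of semilinear single-track vehicle models with distributed tire friction dynamics via singular perturbation analysis. arXiv:2602.08757.
\item Ryabov, Yu. A. (1995). Approximate properties of principal solutions of Volterra-type integrodifferential equations with infinite aftereffect. \emph{Math. Bohem.} 120(3), 265--282.
\item Smith, R. A. (1992). Poincar\'e--Bendixson theory for certain retarded functional-differential equations. \emph{Differential Integral Equations} 5, 213--240.
\item Tak\'acs, D. and G. St\'ep\'an (2013). Contact patch memory of tyres leading to lateral vibrations of four-wheeled vehicles. \emph{Phil. Trans. R. Soc. A} 371, 20120427.
\end{list}

\end{document}
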